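# Fair Diversification with Two Attributes: A Constant Approximation with Perfect Fairness When One Attribute Is Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fair Max-Min Diversification with quotas on arbitrarily many disjoint groups and an exact quota on one further group that may cut across all of them. We give a randomized polynomial-time 36-approximation, in every metric space, that meets all quotas exactly. The disjoint groups may be replaced by any matroid given by a matrix. For disjoint groups, a deterministic constant-factor approximation exists if and only if bipartite Exact Matching is in P. If the second attribute may also take arbitrarily many values, approximation is NP-hard. The case of a fixed number of values, three or more, remains open.

## 1 Introduction

A small sample of a large dataset is expected to be both spread out and representative, and representation is rarely a matter of one attribute. A citizens' panel should contain dissimilar people, fill the seats of every district, and include a prescribed number of women. A training set should avoid near-duplicates, cover thousands of classes, and contain a prescribed number of night-time images. In both examples, one attribute has many values and a second, binary attribute cuts across it.

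Moumoulidou et al. [2020] introduced Fair Max-Min Diversification and its version with overlapping groups. Gao [2024] asks for better ratios with overlapping groups, for algorithms under matroid constraints, and for guarantees in extended metric spaces. With $m$ overlapping groups, the best published result is a 6-approximation whose running time is doubly exponential in $m^2$ [Mahabadi et al., 2026]. It does not help when there are many districts or classes.

We handle any number of disjoint groups together with one overlapping group.

**Theorem 1.** *Consider Fair Max-Min Diversification in a metric space, with lower and upper quotas on any number of disjoint groups, a prescribed solution size, and an exact quota on one further, arbitrary group.*

1. *There is a polynomial-time algorithm that, with probability at least $1-2^{-n}$, returns a 36-approximation satisfying every quota.*
2. *The algorithm is deterministic apart from calls to bipartite Exact Matching.*
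3. *Part 1 also holds if the disjoint groups and the solution size are replaced by the requirement to be a base of a matroid, given by a matrix over $\mathbb Q$ or a finite field.*

The extra quota changes the nature of the problem. The ball linear program of Addanki et al. [2022] acquires an unbounded integrality gap, and any constant-factor algorithm must solve Exact Matching (Section 7). Our proof shows that Exact Matching is the only additional obstacle.

We first compute two well-separated solutions, one with at most and one with at least the required number of points from the extra group. We then try to walk from one to the other, exchanging a single point at a time. A successful walk passes through the required count. A failed walk exposes a family of small cells, each of which must contain exactly one optimal point. We set these cells aside, repeat on the remaining points, and solve all the cells together by exact matching.

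### Paper Organization

Section 2 defines the problems and Section 3 reviews earlier work. Section 4 constructs the two endpoints of the walk, and Section 5 constructs the walk. Section 6 proves Theorem 1 and carries it over to extended metric spaces. Section 7 gives the hardness results, and Section 8 lists open questions. The appendix bounds the size of the numbers used in Section 4.

## 2 Definitions

### 2.1 Diversity and Approximation Ratio

Let $(X,d)$ be a metric space with $n$ points.

**Definition 1 (Diversity).** The *diversity* of $S\subseteq X$ is $\operatorname{div}(S)=\min_{u\ne v\in S}d(u,v)$. We write $\ell^*$ for the largest diversity of a fair set. A fair set $S$ is an *$\alpha$-approximation* if $\operatorname{div}(S)\ge \ell^*/\alpha$.

We assume that fair sets exist and have at least two points.

### 2.2 Fair Max-Min Diversification with Two Attributes

**Definition 2 (Two-Attribute Problem).** The input is a partition $X=X_1\cup\dots\cup X_m$, an arbitrary set $R\subseteq X$ of *red* points, integers $0\le a_i\le b_i\le |X_i|$, and integers $k$ and $W$. A set $S$ is *fair* if
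$$|S|=k,\qquad a_i\le |S\cap X_i|\le b_i\ \ (i\in[m]),\qquad |S\cap R|=W.$$

Exact quotas are the case $a_i=b_i$. Trying all values of $W$ handles a range of allowed red counts. Trying all values of $k$ as well handles the model with lower quotas only.

### 2.3 Fair Max-Min Diversification with a Matroid Constraint

**Definition 3 (Matroid Problem).** The input is a matroid $M$ on $X$, a set $R\subseteq X$ and an integer $W$. A set is *fair* if it is a base of $M$ with exactly $W$ red points.

We write $\operatorname{rk}$ for rank, $\operatorname{cl}$ for closure, and $P(M)$ for the base polytope. For a vector $x$, we write $x(A)=\sum_{u\in A}x_u$.

**Remark 1.** Definition 2 is a special case of Definition 3. Let $S,T$ be $k$-sets obeying the quotas on the $X_i$, and let $u\in (S\setminus T)\cap X_i$. If $T\setminus S$ meets $X_i$, exchange $u$ for a point of that intersection. Otherwise $|S\cap X_i|>|T\cap X_i|\ge a_i$, and some $j$ has $|S\cap X_j|<|T\cap X_j|\le b_j$. In that case exchange $u$ for a point of $(T\setminus S)\cap X_j$.

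These $k$-sets are therefore the bases of a matroid. A set $I$ is independent exactly when $|I\cap X_i|\le b_i$ for all $i$ and $\sum_i\max(a_i,|I\cap X_i|)\le k$.

### 2.4 Conflict Graphs

Let $G$ be a graph on $X$. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $N^j[v]$ for the set of points within $j$ hops of $v$. The same notation applies to sets. Hops are always counted in all of $G$, even after points have been discarded.

**Definition 4 (Scattered Set).** A set is *$j$-scattered* if any two of its points are more than $j$ hops apart. It is *conflict-free* if it is 1-scattered. The word *independent* always refers to the matroid.

The *conflict graph* $G_r$ joins distinct points $u,v$ when $d(u,v)<r$. A conflict-free set in $G_r$ has diversity at least $r$. By the triangle inequality, a set of diversity at least $jr$ is $j$-scattered in $G_r$.

### 2.5 Extended Metric Space

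**Definition 5 (Extended Metric Space; Gao, 2024).** For $c\in(0,2]$, an *extended metric with factor $c$* replaces the triangle inequality by $c\cdot d(u,w)\le d(u,v)+d(v,w)$, which we require for distinct $u,v,w$.

## 3 Previous Work

### 3.1 Results with Disjoint Groups

No ratio below 2 is possible unless P = NP, even with one group [Ravi et al., 1994]. For $m$ groups, Moumoulidou et al. [2020] obtained ratio $3m-1$, and Addanki et al. [2022] improved this to $m+1$. Adriaens and Tatti [2025] obtained $O(m/\sqrt{\log m})$ when $k\le m$.

Three recent papers reach constant ratios at other costs:

- Mahabadi et al. [2026] obtain ratio 6 in time $2^{O(m2^m)}\operatorname{poly}(n)$.
- Ansari et al. [2026] obtain ratio 4 in polynomial time for fixed $m$.
- Mestre et al. [2026] obtain ratio 4 in time $2^{O(k)}\operatorname{poly}(n)$. They ask whether a constant ratio is attainable in polynomial time.

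The last question is the case $R=\emptyset$ of our problem, and Theorem 2 below settles it on the way to Theorem 1.

### 3.2 Results with Overlapping Groups

Moumoulidou et al. [2020] obtain ratio $3\binom{m}{\lfloor m/2\rfloor}-1$ for lower quotas. Mahabadi et al. [2026] obtain ratio 6 for lower and upper quotas in time $2^{2^{O(m^2)}}\operatorname{poly}(n)$. These results allow any pattern of overlaps. Ours restricts the pattern, and in exchange its running time is polynomial in $m$.

### 3.3 Independent Transversals

Haxell [1995] gave a basic condition for the existence of conflict-free transversals. Aharoni and Berger [2006] treated matroids, and Aharoni, Berger and Ziv [2007] treated weights. Graf and Haxell [2020] and Graf, Harris and Haxell [2022] gave algorithms under bounded-degree or claw-freeness assumptions.

Buys, Kang and Ozeki [2024] showed that a little slack makes all such transversals reachable from one another by single exchanges. See also Wdowinski [2025], Hajebi and Haxell [2026], and Cames van Batenburg et al. [2026]. Section 5 proves a statement of this kind for matroids, using a search modeled on Haxell's alternating trees.

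Section 4 uses the dimension counting of iterative rounding [Lau et al., 2011]. Its invariant resembles the condition of the local lemma, and its threshold $1/4$ also appears in Wanless and Wood [2022].

### 3.4 Exact Matching

Exact Matching asks for a perfect matching with a prescribed number of red edges [Papadimitriou and Yannakakis, 1982]. Mulmuley, Vazirani and Vazirani [1987] solved it in randomized polynomial time. Camerini, Galbiati and Maffioli [1992] extended the algebraic method to linear matroids. Yuster [2012] reached intermediate red counts by switching part of an alternating cycle, at the cost of one edge. Our walk avoids that loss by temporarily using a spare point.

A preprint of Du [2026] announces a deterministic algorithm for bipartite Exact Matching. We do not rely on it.

## 4 Proof for One-Sided Red Quotas

The following theorem, applied with weights $\mathbf 1_R$ and $-\mathbf 1_R$, supplies the endpoints of our walk.

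**Theorem 2.** *Let $G$ be a graph on $X$, let $M$ be a matroid on $E\subseteq X$ given by an independence oracle, and let $w\in\mathbb Z^E$. Suppose $M$ has an 18-scattered base. Then a deterministic polynomial-time algorithm finds a conflict-free base whose weight is at least that of every 18-scattered base.*

Let $k$ be the rank of $M$. We begin with an optimal solution $x^0$ of the ball linear program
$$\max\ w\cdot x\quad\text{subject to}\quad x\in P(M),\qquad x(N^9[v])\le 1\ \ \text{for all } v\in X,$$
where $x$ is zero outside $E$. Every 18-scattered base is feasible for this program. We shall shrink the support of $x^0$, without lowering the weight, until it is conflict-free.

### 4.1 Heavy and Light Points

Call a point $u$ in the support of $x^0$ *heavy* if $x^0(N[u])>1/4$, and *light* otherwise. Link two heavy points if they are at most 3 hops apart. The connected components $H_1,H_2,\dots$ of the links are the *cores*. Put $Q_j=N^2[H_j]$. These labels and sets stay fixed throughout the algorithm.

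**Lemma 1.** *$x^0(Q_j)\le 1$ for every core $H_j$.*

*Proof.* Choose centers in $H_j$ one at a time, starting anywhere. Suppose some point of $H_j$ is at least 3 hops from all current centers. Since $H_j$ is connected by links, there is such a point within 5 hops of a center. Make it a new center, and attach it to that earlier center. The centers form a tree, and their closed neighborhoods are disjoint.

Suppose we reach four centers. If the tree is a star, its hub is within 5 hops of all four. If it is a path, take a point within 3 hops of both middle centers. That point is within 8 hops of all four. In either case, one ball of radius 9 contains four disjoint sets of mass greater than $1/4$, which is impossible.

So the process stops with at most three centers, one of which is within 5 hops of the others. All of $Q_j$ lies within $5+2+2=9$ hops of that center. ∎

### 4.2 The Invariant

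Let $x$ be the current vector and $F$ its support. A core is *active* if one of its points in $F$ has a neighbor in $F$. Let $L$ be the set of light points of $F$ that have a light neighbor in $F$. We maintain two properties.

- **(I1)** The vector $x$ lies in $\mathcal P=\{y\in P(M): y(Q_j)\le 1\text{ for every active core }H_j\}$.
- **(I2)** Every $u\in L$ carries numbers $s_u,t_u>0$ with
$$x_u=s_ut_u,\qquad t_u+s(N(u)\cap L)\le 1 .$$

At the start, (I1) follows from Lemma 1. For (I2), take $s_u=2x^0_u$ and $t_u=1/2$. Since $u$ is light,
$$t_u+s(N(u)\cap L)\le \tfrac12+2\left(\tfrac14-x^0_u\right)=1-2x^0_u. \tag{1}$$

**Lemma 2.** *Under (I2), every $u\in L$ has $s_u<1$ and $x(N[u]\cap L)<1$.*

*Proof.* Applying (I2) at a neighbor of $u$ in $L$ gives $s_u<1$. All values $t_v$ are at most 1. Hence
$$x(N[u]\cap L)\le s_ut_u+s(N(u)\cap L)<t_u+s(N(u)\cap L)\le 1.\qquad ∎$$

### 4.3 One Rounding Step

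Suppose $F$ still contains an edge, and let $p$ be the number of active cores. We build a set $U$ of points whose values we will vary.

For each active core $H_j$, choose an edge $h_jg_j$ inside $F$ with $h_j\in H_j$. Let $F_0$ consist of the points of $F$ that lie in no $Q_j$ of an active core. Let $U_0$ be a maximal conflict-free subset of $F_0$, and put
$$U=U_0\cup\{h_j,g_j: H_j\text{ active}\}.$$

Different cores are at least 4 hops apart. So the chosen edges are disjoint, and no two of the points $g_j$ are adjacent. Also $N[g_j]\subseteq Q_j$, so no $g_j$ is adjacent to $U_0$. The points $h_j$ are heavy and lie outside $L$. Consequently
$$|U|=|U_0|+2p,\qquad U\cap L\text{ is conflict-free}. \tag{2}$$

Each $\delta\in\mathbb R^U$ defines a change of the state as follows.

- For $u\in U\setminus L$, add $\delta_u$ to $x_u$.
- For $u\in U\cap L$, add $\delta_u$ to $s_u$ and keep $t_u$. Thus $x_u$ changes by $t_u\delta_u$.
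- For $v\in L\setminus U$, keep $s_v$ and subtract $\delta(N(v)\cap U\cap L)$ from $t_v$. Thus $x_v$ changes by $-s_v\,\delta(N(v)\cap U\cap L)$.

All other coordinates stay fixed. By (2), every quantity $t_u+s(N(u)\cap L)$ is unchanged. Only one factor of each product $s_ut_u$ changes, so the change $\Delta(\delta)$ in $x$ is exactly linear in $\delta$. The map $\Delta$ is injective, as its coordinates in $U$ show.

**Lemma 3.** *Some $\delta\ne0$ makes $\Delta(\delta)$ parallel to the minimal face of $\mathcal P$ containing $x$.*

*Proof.* The vector $\Delta(\delta)$ is supported on $F$. It therefore suffices to show that the tight rank constraints and tight core constraints, restricted to $F$, span a space of dimension less than $|U|$.

The sets $A\subseteq F$ with $x(A)=\operatorname{rk}(A)$ are closed under union and intersection. By standard uncrossing, their indicator vectors are spanned by those of a chain [Lau et al., 2011]. Since $x$ is positive on $F$, the ranks along this chain strictly increase. So the rank constraints contribute dimension at most $k$. The core constraints contribute at most $p$.

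A heavy point of $F_0$ belongs to an inactive core, so it has no neighbor in $F$. Thus every edge inside $F_0$ has both ends in $L$. For $u\in U_0$, Lemma 2 gives $x(N[u]\cap F_0)<1$ if $u$ has a neighbor in $F_0$. Otherwise this mass equals $x_u\le1$. By the maximality of $U_0$,
$$k=x(F)\le x(F_0)+\sum_{H_j\text{ active}}x(Q_j)\le |U_0|+p. \tag{4}$$

If $k<|U_0|+p$, then $|U|>k+p$ by (2), and we are done.

Otherwise equality holds throughout (4). Then $F_0$ contains no edge, $x=1$ on $F_0$, and the sets $Q_j\cap F$ of the active cores partition $F\setminus F_0$. Since $F$ contains an edge, $p\ge1$. We have
$$\sum_{H_j\text{ active}}\mathbf 1_{Q_j\cap F}=\mathbf 1_F-\sum_{u\in F_0}\mathbf 1_{\{u\}},$$
and every vector on the right belongs to a tight rank constraint. One core constraint is therefore redundant. The dimension is at most $k+p-1<|U|$. ∎

### 4.4 Completing the Proof

Choose $\delta$ as in Lemma 3, with its sign chosen so that $w\cdot\Delta(\delta)\ge0$. Move in this direction until $x$ reaches a proper subface. Along the way $x\ge0$, so all $s_u$ and $t_u$ remain nonnegative.

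Now update $F$, $L$ and the active cores. All three can only shrink. Hence (I1) and (I2) still hold, and the weight has not decreased.

Each step deactivates a core or lowers the dimension of the minimal face containing $x$. After at most $(n+1)^2$ steps, $F$ is conflict-free. At that point $x$ is a convex combination of bases contained in $F$. The greedy algorithm finds a base inside $F$ of weight at least $w\cdot x$.

**Running Time Analysis.** The polytope $\mathcal P$ has a polynomial-time separation oracle. So we can optimize over it, compute the affine hull of a face, move to the boundary along a ray, and decompose a point into vertices, all in polynomial time [Grötschel et al., 1988]. The same holds for the initial linear program.

The appendix keeps all numbers of polynomial length while losing less than 1 in total weight. Since weights are integers, this proves Theorem 2. ∎

## 5 Proof for the Exchange Walk

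Let $M$ be a matroid of rank $k$ on $E\subseteq X$.

**Definition 6 (Rigid Family).** Sets $C_1,\dots,C_h\subseteq E$, with $h\ge1$, form a *rigid family* if any two points in the same $C_i$ are at most 3 hops apart and
$$\operatorname{rk}\bigl(E\setminus(C_1\cup\dots\cup C_h)\bigr)\le k-h.$$
We call the sets $C_i$ *cells*.

**Theorem 3.** *Let $S$ be a 2-scattered base and $B$ a conflict-free base. A deterministic polynomial-time algorithm finds one of the following:*

1. *a rigid family;*
2. *a sequence of $O(k^2)$ conflict-free bases from $B$ to $S$, in which consecutive bases differ by a single exchange.*

*Proof.* Suppose $B\ne S$. We show how to find either a rigid family or $O(k)$ exchanges leading to a conflict-free base that shares more points with $S$. Repeating this at most $k$ times proves the theorem.

Put
$$K=B\cap S,\qquad Y=S\setminus B,\qquad Z=B\setminus S.$$
Since $S$ is 2-scattered, every point has at most one neighbor in $S$.

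Suppose some $y\in Y$ has no neighbor in $Z$. Then $B+y$ is conflict-free. Its unique circuit is not contained in $S$, so it contains some $z\in Z$. The base $B+y-z$ is the one we want.

We may therefore assume that every $y\in Y$ has a neighbor in $Z$. Each point of $Z$ has at most one neighbor in $Y$, and $|Y|=|Z|$. So the edges between $Y$ and $Z$ form a perfect matching. Write $\pi(y)$ for the partner of $y$. No point of $Y$ can enter until its partner leaves, so we look for a spare point to start the process.

**Step 1: Searching for a spare point.** We grow a set $T$ with $Y\subseteq T\subseteq S$, starting from $T=Y$. Every $y\in T$ has an adjacent partner $\pi(y)$ and a cell
$$C_y=E\cap\bigl(N[y]\cup N[\pi(y)]\bigr).$$
Any two points of $C_y$ are at most 3 hops apart.

Look for a point $e\in E$ outside both $\bigcup_{y\in T}C_y$ and $\operatorname{cl}(S\setminus T)$. There are three possibilities.

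- No such point exists. Then the points outside the cells have rank at most $k-|T|$. Return the cells as a rigid family.
- The point $e$ has a neighbor $f$ in $S$. Then $f\notin T$, because $e$ lies in no cell. Add $f$ to $T$, set $\pi(f)=e$, and repeat.
- The point $e$ has no neighbor in $S$. Stop the search.

Suppose the search stops in the last way. Let $e_1,\dots,e_q$ be the points found, and let $f_1,\dots,f_{q-1}\in K$ be the points added to $T$. Define the flats
$$\Phi_j=\operatorname{cl}\bigl(K\setminus\{f_1,\dots,f_j\}\bigr),\qquad 0\le j<q.$$
Their ranks decrease by one at each step. The construction gives three properties.

- **(a)** The points $e_i$ are distinct and pairwise non-adjacent. They lie outside $K$ and outside $N[Y\cup Z]$.
- **(b)** For $i<q$, the only neighbor of $e_i$ in $K$ is $f_i$. The point $e_q$ has no neighbor in $K$.
- **(c)** $e_i\notin\Phi_{i-1}$ for every $i$.

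**Step 2: Freeing a point outside $\operatorname{cl}(K)$.** We maintain an index $i$ and a conflict-free set $K'\subseteq K\cup\{e_{i+1},\dots,e_q\}$ such that:

- $K'$ contains $f_1,\dots,f_{i-1}$ and contains no neighbor of $e_i$;
- for every $0\le j<i$, the set $K'\setminus\{f_1,\dots,f_j\}$ is a basis of $\Phi_j$.

Initially $i=q$ and $K'=K$.

Suppose $e_i\in\Phi_0$. By (c), there is an index $1\le j<i$ with $e_i\in\Phi_{j-1}\setminus\Phi_j$. Then $(K'\setminus\{f_1,\dots,f_j\})+e_i$ is a basis of $\Phi_{j-1}$. Replacing $f_j$ by $e_i$ in $K'$ therefore preserves the basis property for all indices below $j$.

By (a) and (b), the new $K'$ is conflict-free and contains no neighbor of $e_j$. So both conditions hold with $j$ in place of $i$, and we continue from there.

The index decreases each time. We eventually reach a set $K^*$ and a point $e=e_i\notin\operatorname{cl}(K)$ with no neighbor in $K^*\cup Y\cup Z$.

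Every set $K'$ met along the way is a conflict-free basis of $\operatorname{cl}(K)$ with no neighbor in $Y\cup Z$. Hence
$$K'\cup A\text{ is a conflict-free base of }M\text{ for every conflict-free base }A\subseteq Y\cup Z\text{ of }M/K. \tag{5}$$
Taking $A=Z$ gives a walk from $B$ to $K^*\cup Z$.

**Step 3: Using the spare point.** In $M/K$, both $Y$ and $Z$ are bases, and $e$ is not a loop. The only edges inside $Y\cup Z\cup\{e\}$ are the pairs $\{y,\pi(y)\}$.

Start with $A=Z$. Insert $e$ and remove a point of $Z$ from the resulting circuit. Now $A$ contains $e$, misses one pair, and contains exactly one point of every other pair.

While $e\in A$, insert the point $y\in Y$ of the missed pair. The resulting circuit is not contained in $Y$, so we can remove from it a point outside $Y$. If we remove a point of $Z$, its pair becomes the missed pair and we continue. If we remove $e$, we stop.

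Each round increases $|A\cap Y|$, so the process does stop. Throughout it, $K^*\cup A$ is a conflict-free base of $M$. At the end, $A\subseteq Y\cup Z$ and $A\cap Y\ne\emptyset$.

**Step 4: Undoing Step 2.** Keep $A$ fixed and reverse the exchanges that led from $K$ to $K^*$. By (5), every intermediate set is a conflict-free base. We arrive at $K\cup A$, which shares more points with $S$ than $B$ does.

Steps 2 to 4 use $O(k)$ exchanges, and every step takes polynomial time. ∎

## 6 Proof for the 36-Approximation

### 6.1 The Algorithm

We try every pairwise distance as a guess $\gamma$ for $\ell^*$, and return the most diverse fair set found. A guess is abandoned if one of its steps cannot be carried out.

**Algorithm Outline: Two-Attribute Diversification**

1. Set $G=G_{\gamma/36}$, $E=X$ and $\mathcal C=\emptyset$.
2. Apply Theorem 2 to the restriction $M|E$ and the graph $G^2$, which joins points at most 2 hops apart in $G$. Use the weights $\mathbf 1_R$ to obtain a base $B^+$, and $-\mathbf 1_R$ to obtain a base $B^-$. Both are 2-scattered in $G$.
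3. Apply Theorem 3 in $M|E$ and $G$, walking from $B^-$ to $B^+$. If it returns a rigid family with union $C$, add the cells to $\mathcal C$, replace $E$ by $E\setminus N[C]$, and return to Step 2.
4. Otherwise, for each base $B$ on the walk, search for a set $A$ consisting of one point from each cell of $\mathcal C$ such that
$$A\cup B^-\text{ is a base of }M,\qquad |A\cap R|=W-|B\cap R|. \tag{6}$$
If one is found, output $A\cup B$.

### 6.2 Approximation-Factor Analysis

Let $\gamma=\ell^*$, and let $O$ be an optimal fair set. Then $O$ is 36-scattered in $G$, and hence 18-scattered in $G^2$.

**Lemma 4.** *Whenever Step 2 begins, the following hold.*

1. *$O\cap E$ is a base of $M|E$.*
2. *Every cell of $\mathcal C$ contains exactly one point of $O$. These points are distinct, and together they form $O\setminus E$.*
3. *The cells are pairwise disjoint and disjoint from $E$. No edge joins two different cells, or a cell and $E$.*

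*Proof.* The statements hold initially. Suppose Step 3 returns cells $C_1,\dots,C_h$ with union $C$.

The base $O\cap E$ has at most $\operatorname{rk}(E)-h$ points outside $C$, so it has at least $h$ points in $C$. Each cell contains at most one point of $O$, because $O$ is 3-scattered. Hence each cell contains exactly one, and these points are distinct. The remaining $\operatorname{rk}(E)-h$ points of $O\cap E$ form a base of $M|(E\setminus C)$.

Every point of $N[C]$ is within 4 hops of a point of $O\cap C$. Thus none of the remaining optimal points is deleted. This proves statements 1 and 2.

If two cells met or were joined by an edge, their optimal points would be within 7 hops of each other, which is impossible. Finally, the neighborhood of every cell has been deleted from $E$. This proves statement 3. ∎

By Lemma 4(1), Theorem 2 applies in every round and gives
$$|B^-\cap R|\ \le\ |O\cap E\cap R|\ \le\ |B^+\cap R|.$$
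Every rigid family lowers the rank of $E$, so we reach Step 4 within $k+1$ rounds.

One exchange changes the red count by at most one. Some base $B$ on the final walk therefore satisfies $|B\cap R|=|O\cap E\cap R|$.

The sets $B$, $B^-$ and $O\cap E$ are all bases of $M|E$, so they have the same closure in $M$. Thus $A=O\setminus E$ satisfies (6) for this $B$, and the search has a solution.

Now let $A$ be any solution of (6), for any base $B$ on the walk. By the same equality of closures, $A\cup B$ is a base of $M$. It has exactly $W$ red points, and it is conflict-free by Lemma 4(3). It is therefore fair and has diversity at least $\ell^*/36$.

### 6.3 Running Time Analysis

Steps 1 to 3 are deterministic and take polynomial time, given an independence oracle. It remains to solve (6).

**Disjoint groups.** Let $n_i=|B^-\cap X_i|$. Create $b_i-n_i$ slots for group $i$, and mark $\max(0,a_i-n_i)$ of them as mandatory. The slots form one side of a bipartite graph. The other side has a vertex for each cell, together with enough dummy vertices to balance the two sides.

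For each point $u\in C\cap X_i$ of a cell $C$, join $C$ to every slot of group $i$. These edges are red if $u$ is red, and blue otherwise. Join every dummy vertex to every non-mandatory slot by a blue edge.

A perfect matching chooses one point per cell so that $A\cup B^-$ obeys all quotas on the $X_i$. Conversely, every such choice extends to a perfect matching. The number of red edges is $|A\cap R|$. So (6) is an instance of bipartite Exact Matching. Parallel edges can be removed by replacing each edge with a path of three edges, of which only the first keeps the original color and the others are blue.

The algorithm of Mulmuley et al. [1987] solves this instance in randomized polynomial time.

**Linear matroids.** We use the method of Camerini et al. [1992]. Represent $M$ by vectors $v_u$ of length $k$. Form a $k\times k$ matrix whose columns are the vectors of $B^-$ and, for each cell $C$, the vector
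$$\sum_{u\in C}y_u\,\tau^{\mathbf 1_R(u)}\,v_u,$$
where $\tau$ and the $y_u$ are indeterminates.

By multilinearity, its determinant has one monomial $\tau^{|A\cap R|}\prod_{u\in A}y_u$ for each choice $A$ that completes $B^-$ to a base, and no others. So (6) is solvable exactly when the coefficient of $\tau^{W-|B\cap R|}$ is a nonzero polynomial.

We test this by substituting random values for the $y_u$, in an extension field if necessary, and interpolating in $\tau$. Deleting points one at a time, as long as the coefficient stays nonzero, finds $A$.

In both cases, repetition reduces the total failure probability to $2^{-n}$. This completes the proof of Theorem 1. ∎

### 6.4 Extended Metric Space

**Corollary 4.** *In an extended metric space with factor $c\in(0,2]$, Theorem 1 holds with ratio $(2/c)^6$.*

*Proof.* Consider a path in $G_r$ with at most $2^j$ edges. Splitting it at a middle vertex and using induction shows that its ends are at distance less than $(2/c)^jr$. With $r=\ell^*(c/2)^6$, an optimal set is therefore 64-scattered in $G_r$. The proof above uses the distances only to ensure that an optimal set is 36-scattered. ∎

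## 7 Investigation of Exact Matching and Larger Second Attributes

**Theorem 5.** *Let $\alpha(n)\ge1$ be any integer-valued function computable in time polynomial in $n$. The following hold even with quota one on every $X_i$.*

1. *A deterministic polynomial-time $\alpha(n)$-approximation for the Two-Attribute Problem puts bipartite Exact Matching in P.*
2. *Suppose the red quota is replaced by exact quotas on a second partition with arbitrarily many parts. Then there is no polynomial-time $\alpha(n)$-approximation unless P = NP.*

*Proof.* Put $\Lambda=\alpha(n)+1$.

For part 1, take a red-blue bipartite graph with sides of equal size. Its edges are the points, and they keep their colors. Each left vertex defines a group with quota one. Two distinct points are at distance 1 if they share a right vertex, and at distance $\Lambda$ otherwise. This is a metric.

The fair sets of diversity greater than 1 are exactly the perfect matchings with $W$ red edges. If such a matching exists, then $\ell^*=\Lambda$, and an $\alpha(n)$-approximation must return one.

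For part 2, take an instance of 3-Dimensional Matching, which is NP-complete [Karp, 1972]. Its triples are the points. The first two coordinates define the two partitions, with all quotas equal to one. Two distinct points are at distance 1 if their third coordinates agree, and at distance $\Lambda$ otherwise. The fair sets of diversity greater than 1 are exactly the perfect 3-dimensional matchings, and the same argument applies. ∎

Theorems 1(2) and 5(1) together show that the Two-Attribute Problem has a deterministic constant-factor approximation if and only if bipartite Exact Matching is in P.

**Remark 2.** Rounding the ball linear program cannot by itself prove Theorem 1. Apply the first construction to a 4-cycle with one red and one blue perfect matching, and take $W=1$. Every fair set has diversity 1. Yet the vector with all coordinates $1/2$ meets every quota and has mass 1 in every ball of radius between 1 and $\Lambda$, exclusive. The integrality gap is therefore unbounded.

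## 8 Conclusion and Open Questions

### 8.1 Conclusion

Fair Max-Min Diversification has a randomized polynomial-time constant-factor approximation with perfect fairness when one attribute is arbitrary and a second is binary. The result extends to linear matroids and to extended metric spaces. Its main structural step is Theorem 3: single exchanges lead from any conflict-free base to a 2-scattered base, unless the instance contains a rigid family.

### 8.2 Open Questions

- **A second attribute with a fixed number of values, three or more.** We do not resolve this case. The walk guarantees every intermediate value of one count, but it does not control two counts at once.
- **The best ratio.** There is a gap between the lower bound 2 and our ratio 36. If 18 in Theorem 2 can be replaced by an integer $\beta\ge4$, Section 6 gives ratio $2\beta$ without further changes.

## 9 Appendix

We show how to keep the numbers in Section 4 of polynomial length. Let $\mu$ be the smallest positive coordinate of $x^0$. Choose $\varepsilon>0$, with $1/\varepsilon$ an integer of polynomial length, so that $\eta=(n+1)\varepsilon$ satisfies
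$$3\eta\,(n+1)^2<\min\Bigl\{\mu,\ \frac1{1+\|w\|_1}\Bigr\}.$$

After each step of Section 4.4, do the following.

1. Write $x$ as a convex combination of at most $n+1$ vertices of $\mathcal P$.
2. Round the coefficients down to multiples of $\varepsilon$ and rescale them to sum to one. Call the resulting point $x'$.
3. Update $F$, $L$ and the active cores. For each remaining $u\in L$, round $s_u$ up to a multiple $s'_u$ of $\varepsilon$, and set $t'_u=x'_u/s'_u$.

The point $x'$ lies in the minimal face containing $x$. So (I1) and the bound of $(n+1)^2$ steps are unaffected. The rounded coefficients sum to at least $1-\eta$ before rescaling, which gives
$$x'\le \frac{x}{1-\eta},\qquad |w\cdot x'-w\cdot x|\le 2\eta\|w\|_1 .$$

It follows that $t'_u\le t_u/(1-\eta)\le t_u+2\eta$. Also $s(N(u)\cap L)$ grows by at most $n\varepsilon\le\eta$. Thus the left side of the inequality in (I2) grows by at most $3\eta$ per step. By (1), it starts at most $1-2\mu$, so it never exceeds 1. The total loss in weight is at most $2\eta\|w\|_1(n+1)^2<1$.

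The polytope $\mathcal P$ is defined by constraints with coefficients in $\{0,1\}$ and right-hand sides at most $n$. Its vertices therefore have polynomial length. Each $s'_u$ is a multiple of $\varepsilon$ and is less than 1 by Lemma 2. Hence $x'$, $s'$ and $t'$ have length bounded by one fixed polynomial at every step. ∎
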